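# A Direct Proof of the Error Bound for Non-Intrusive Bi-Fidelity Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A bi-fidelity approximation learns an interpolation rule from an inexpensive model and applies it to a few samples of an expensive one. Hampton, Fairbanks, Narayan and Doostan bounded the resulting error in terms of the largest eigenvalue $\epsilon(\tau)$ of a weighted difference of the two Gramians. Their proof builds a linear map between the models from a truncated singular value decomposition. This work proves the bound without such a map. The two approximation errors share a right factor, and substituting that factor into the Rayleigh quotient inequality for $\epsilon(\tau)$ gives a sharper bound, from which theirs follows at once. The proof applies whenever $\epsilon(\tau)\ge 0$. This is exactly when all terms of their bound are defined, and an example shows that the condition cannot be dropped.

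## 1. Introduction

Uncertainty quantification and design studies call for solutions of a model at many parameter values, often more than an accurate solver can supply. The bi-fidelity methods of [1, 2] address this with a second, cheaper model. The cheap model selects a few parameter samples, together with coefficients that express the remaining solutions through the selected ones. The accurate model is run only at the selected samples, and the coefficients are reused.

Let $H$ and $L$ be the matrices of high- and low-fidelity realizations, $\hat H$ and $\hat L$ their approximations, and $C_L$ the shared coefficients. The main result of Hampton, Fairbanks, Narayan and Doostan [3, Theorem 1] bounds $\|H-\hat H\|$ by comparing the Gramians $H^TH$ and $L^TL$. Their proof writes $H=TL+E$ for a *lifting operator* $T$, and splits the error into three parts to obtain

$$
\|H-\hat H\|\le (1+\|C_L\|)\,\|E\|+\|T\|\,\|L-\hat L\|. \tag{1}
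$$

It then constructs $T$ from the pseudo-inverse of $L$ and the projection onto the first $k$ right singular vectors of $L$. One lemma identifies the resulting $E$. Another estimates $\|E\|$ and $\|T\|$ by separate arguments on complementary subspaces.

The theorem has since been applied to particle-laden turbulence [4], data compression [5] and reduced polynomial chaos expansions [6]. The work in [7] adapts the lifting construction to a single-pass algorithm, and [8] examines the special case in which $L$ is a linear image of $H$. We know of no earlier proof of the general theorem that avoids the lifting operator.

The closest precedents for our argument come from two other areas. In matrix sketching, a comparison of Gramians is routinely evaluated on the residual of an orthogonal projection; see [9] for additive comparisons, and [10] and [11, Lemma 24] for mixed additive-multiplicative ones. In discrete empirical interpolation, the error is routinely written as the data multiplied by a complementary oblique projection [12, 13]. Neither device is ours. Our observation is that their combination proves the theorem of [3].

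### 1.1. Contribution of This Work

We prove [3, Theorem 1] by one substitution into a quadratic inequality. The proof uses no lifting operator, pseudo-inverse, singular vectors or auxiliary lemmas. It also explains why these can be avoided: the singular values in the bound occur only in non-negative terms that may be deleted. As in the original proof, we need $\epsilon(\tau)\ge0$. This is implicit in the original statement, and automatic when the columns of $L$ are linearly dependent.

Section 2 sets up the approximation and states the theorem. Section 3 gives two small examples, on sharpness and on the sign of $\epsilon(\tau)$, and Section 4 concludes. The whole proof of the theorem is in Appendix A.1.

## 2. Method Detail

Let $H\in\mathbb R^{M\times N}$ and $L\in\mathbb R^{m\times N}$. In applications, their $j$th columns are the high- and low-fidelity outputs at the $j$th parameter sample. For the analysis they are arbitrary matrices. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\sigma_k$ for the $k$th largest singular value of $L$, with $\sigma_{k+1}=0$ for $k=\operatorname{rank}(L)$.

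### 2.1. Low-Fidelity Factorization and High-Fidelity Approximation

Let $S\in\mathbb R^{N\times r}$ consist of $r\ge1$ distinct columns of the identity matrix, so that $\|S\|=1$. Then $LS$ and $HS$ hold the realizations at the same $r$ samples; they are denoted $L(r)$ and $H(r)$ in [3]. For any $C_L\in\mathbb R^{r\times N}$, the matrices

$$
\hat L:=LSC_L,\qquad \hat H:=HSC_L \tag{2}
$$

are called *corresponding estimates* with coefficients $C_L$.

The usual choice is an interpolative decomposition of $L$, computed by pivoted QR factorization. In that case there are a permutation matrix $P$ and a matrix $Z$ with

$$
S=P\begin{bmatrix}I\\0\end{bmatrix},\qquad C_L=[\,I\mid Z\,]\,P^T. \tag{3}
$$

Theorem 1 does not require this form.

### 2.2. Convergence Analysis

The analysis rests on the fact that both errors have the same right factor:

$$
H-\hat H=HW,\qquad L-\hat L=LW,\qquad W:=I-SC_L. \tag{4}
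$$

Any inequality between $\|Hy\|$ and $\|Ly\|$ therefore becomes an inequality between the errors when $y=Wx$.

Following [3], for $\tau\ge0$ and $1\le k\le\operatorname{rank}(L)$ define

$$
\epsilon(\tau):=\lambda_{\max}\!\left(H^TH-\tau L^TL\right), \tag{5}
$$

$$
\rho_k(\tau):=(1+\|C_L\|)\sqrt{\tau\sigma_{k+1}^2+\epsilon(\tau)}+\|L-\hat L\|\sqrt{\tau+\epsilon(\tau)\sigma_k^{-2}}. \tag{6}
$$

**Theorem 1.** *Let $\hat H$ and $\hat L$ be corresponding estimates with coefficients $C_L$. Let $\tau\ge0$ and $\epsilon\ge\max\{\epsilon(\tau),0\}$. Then*

$$
\|H-\hat H\|^2\le\tau\|L-\hat L\|^2+\epsilon\|W\|^2, \tag{7}
$$

*and, for every $1\le k\le\operatorname{rank}(L)$,*

$$
\|H-\hat H\|\le(1+\|C_L\|)\sqrt{\tau\sigma_{k+1}^2+\epsilon}+\|L-\hat L\|\sqrt{\tau+\epsilon\sigma_k^{-2}}. \tag{8}
$$

*In particular, with $\tau$ ranging over all $\tau\ge0$ such that $\epsilon(\tau)\ge0$,*

$$
\|H-\hat H\|\le\inf_{\tau}\ \min_{k\le\operatorname{rank}(L)}\rho_k(\tau). \tag{9}
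$$

Inequality (9) is [3, Theorem 1]. The restatement of that theorem in [6] uses $\|H^TH-\tau L^TL\|$ in place of (5). This is also an admissible value of $\epsilon$, so (8) covers both versions.

**Remark 1 (Range of $\tau$).** The condition $\epsilon(\tau)\ge0$ is not written in [3], but it excludes no $\tau$ at which $\min_k\rho_k(\tau)$ is defined. Indeed, the term with $k=\operatorname{rank}(L)$ contains $\sqrt{\epsilon(\tau)}$. The proof in [3] also uses the condition, when it multiplies $\|y\|^2\le\sigma_k^{-2}$ by $\epsilon(\tau)$ to estimate $\|T\|$.

If $\operatorname{rank}(L)<N$, the condition holds for all $\tau$, since a unit vector $y$ with $Ly=0$ gives $\epsilon(\tau)\ge\|Hy\|^2$. If $\epsilon(\tau)<0$, then (7) and (8) apply with $\epsilon=0$. One might instead try to keep those $\rho_k(\tau)$ that happen to be real, but Section 3.2 shows that they need not bound the error.

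Two further facts about (7) are useful, although the theorem does not depend on them. Write

$$
\beta:=\inf_{\tau\ge0}\Big(\tau\|L-\hat L\|^2+\max\{\epsilon(\tau),0\}\,\|W\|^2\Big)^{1/2}
$$

for the best bound on $\|H-\hat H\|$ that (7) provides.

**Proposition 1.**

1. *If (3) holds and $r<N$, then $\|W\|=\|C_L\|$.*
2. *For all $T$ and $E$ with $H=TL+E$, we have $\beta\le\|W\|\,\|E\|+\|T\|\,\|L-\hat L\|$.*

By the first part, evaluating (7) for an interpolative decomposition takes only quantities that already appear in (6), and no search over $k$. By the second part and $\|W\|\le1+\|C_L\|$, nothing is lost by discarding the lifting operator: no choice of $T$ makes the right-hand side of (1) smaller than $\beta$.

## 3. Examples

### 3.1. Test Case 1: Equality in the Bound

Fix $\tau,\epsilon\ge0$ and real numbers $z,\delta$ with $z^2+\delta^2<1$. Let

$$
L=\begin{bmatrix}1&z\\0&\delta\end{bmatrix},\qquad H=\begin{bmatrix}\sqrt\tau\,L\\ \sqrt\epsilon\,I\end{bmatrix},
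$$

so that $\epsilon(\tau)=\epsilon$. Pivoted QR with $r=1$ selects the first column and gives $C_L=[\,1\ \ z\,]$. The only non-zero column of $W$ is $(-z,1)^T$. Hence

$$
\|L-\hat L\|^2=\delta^2,\qquad \|W\|^2=1+z^2,\qquad \|H-\hat H\|^2=\tau\delta^2+\epsilon(1+z^2).
$$

Thus (7) holds with equality, and neither of its coefficients can be reduced.

### 3.2. Test Case 2: Negative $\epsilon(\tau)$

Let $L=\operatorname{diag}(3,2,1,1)$ and $H=\operatorname{diag}(1,1,0,0)$. Pivoted QR with $r=1$ selects the first column and gives $C_L=[\,1\ 0\ 0\ 0\,]$, so $\|H-\hat H\|=1$.

Here $H^TH-L^TL=\operatorname{diag}(-8,-3,-1,-1)$, so $\epsilon(1)=-1$ and $\rho_4(1)$ is not real. Since $\sigma_3=\sigma_4=1$, both square roots in $\rho_3(1)$ vanish, and

$$
\rho_3(1)=0<1=\|H-\hat H\|.
$$

So (9) would be false if it were extended to every pair $(\tau,k)$ for which $\rho_k(\tau)$ is real.

## 4. Conclusions

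Wherever the bi-fidelity error bound of [3] is defined, it follows from evaluating the Gramian comparison on the common factor of the two errors. The same step gives the sharper bound (7), which is attained and has no truncation index. These statements concern the exact $\epsilon(\tau)$, or an upper bound for it. We make no claim about the sub-sampled estimate of $\epsilon(\tau)$ that is studied empirically in [3].

## Appendix A. Theoretical Exposition

### A.1. Proof of Theorem 1

No eigenvalue of the symmetric matrix $H^TH-\tau L^TL$ exceeds $\epsilon$, so

$$
\|Hy\|^2\le\tau\|Ly\|^2+\epsilon\|y\|^2\qquad\text{for all }y\in\mathbb R^N.
$$

Put $y=Wx$ with $\|x\|=1$. By (4), and since $\tau,\epsilon\ge0$,

$$
\|(H-\hat H)x\|^2\le\tau\|(L-\hat L)x\|^2+\epsilon\|Wx\|^2\le\tau\|L-\hat L\|^2+\epsilon\|W\|^2.
$$

This proves (7). Now $\sqrt{a+b}\le\sqrt a+\sqrt b$ and $\|W\|=\|I-SC_L\|\le1+\|C_L\|$ give

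$$
\|H-\hat H\|\le(1+\|C_L\|)\sqrt\epsilon+\|L-\hat L\|\sqrt\tau .
$$

Adding the non-negative terms $\tau\sigma_{k+1}^2$ and $\epsilon\sigma_k^{-2}$ under the two square roots yields (8). Taking $\epsilon=\epsilon(\tau)$ yields (9). $\qquad\blacksquare$

### A.2. Proof of Proposition 1

The first part is a case of the classical identity $\|I-\Pi\|=\|\Pi\|$ for projections $\Pi\ne0,I$ (see [14]), and can be checked directly. From (3),

$$
P^TWP=\begin{bmatrix}0&-Z\\0&I\end{bmatrix},
$$

so $\|W\|^2=\|I+Z^TZ\|=1+\|Z\|^2=\|I+ZZ^T\|=\|C_L\|^2$.

For the second part, let $t>0$. For every $y$,

$$
\|Hy\|^2\le\big(\|T\|\|Ly\|+\|E\|\|y\|\big)^2\le(1+t)\|T\|^2\|Ly\|^2+(1+t^{-1})\|E\|^2\|y\|^2 .
$$

Hence $\tau=(1+t)\|T\|^2$ satisfies $\max\{\epsilon(\tau),0\}\le(1+t^{-1})\|E\|^2$. With $a=\|T\|\|L-\hat L\|$ and $b=\|E\|\|W\|$, it follows that

$$
\beta^2\le\inf_{t>0}\big[(1+t)a^2+(1+t^{-1})b^2\big]=(a+b)^2. \qquad\blacksquare
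$$
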